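# Bounded Estimation over Generic Finite-State Additive Noise Channels: Closing the Factor-of-Two Gap for Large Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bounded state estimation of a linear system, without feedback, over a channel whose modulo-$q$ additive noise is produced by a finite-state machine with unknown initial state. The known necessary condition charges the topological entropy of the noise once, whereas the known sufficient condition charges it twice. We prove that for every fixed strongly connected machine, the necessary condition is asymptotically sufficient for almost all assignments of noise values to its error transitions as $q\to\infty$. The zero-error capacity then equals the zero-error feedback capacity up to a vanishing number of bits per channel use. The bound behind this statement is nonasymptotic and depends only on the number of error transitions and on the shortest integer relation among their noise values. Noise values with short relations can cost almost the full factor of two. For noise drawn from a sofic $\beta$-shift we determine the capacity with no genericity assumption, to within one letter of the alphabet when the errors have unit size.

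## I. Introduction

A remote estimator in a safety-critical loop must keep its error bounded under every disturbance and every channel behaviour that the model admits. Averages over many channel uses do not give such a guarantee. For memoryless channels, the relevant quantity is Shannon's zero-error capacity $C_0$ [3], which has to be compared with the topological entropy $h_{lin}$ of the plant [4], [5].

Interference often has memory. Saberi, Farokhi and Nair [1] extended this criterion to finite-state channels and studied additive noise generated by a finite-state machine with topological entropy $h_{ch}$. In units of channel symbols, they showed that bounded estimation is

$$
\text{possible if } h_{lin}+2h_{ch}<1,\qquad \text{impossible if } h_{lin}+h_{ch}>1. \tag{1}
$$

The second condition counts noise sequences, and the first counts pairs of them. With output feedback the zero-error capacity is exactly $1-h_{ch}$ whenever it is positive [2]. Without feedback, the correct coefficient of $h_{ch}$ was left open, even for the two-state machine that forbids consecutive errors [2, Example 3].

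Other exact zero-error results for channels with memory concern special structures, such as binary channels with a short input memory [6], [7] and shift channels [8]. Sliding-window jamming has been treated with stochastic encoders and an oblivious jammer [9], but the vanishing error probability obtained there does not give worst-case guarantees. We know of no earlier result that removes the factor of two in (1) for arbitrary state graphs.

### A. Our contribution

Let $\lambda=q^{h_{ch}}$ be the growth rate of the number of noise sequences. By (1), the critical growth factor of the plant lies between $q/\lambda^2$ and $q/\lambda$. We show that for every fixed strongly connected state graph, and almost all noise values on its error transitions, it equals

$$
(1-o(1))\,q/\lambda\qquad (q\to\infty).
$$

The number of states does not enter the error term. The conclusion survives an additional arbitrary disturbance confined to an interval whose width is the same on all transitions and is $o(q)$. Hence $h_{ch}$ may be any constant below one.

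The proof constructs a *linear* checksum that identifies the noise sequence and takes only polynomially more values than there are noise sequences. We also prove a bound for transition-dependent disturbance widths, treat $\beta$-shift noise without any genericity assumption, and show that an assumption on the noise values is needed in general. Our results do not settle small alphabets, or general machines in which many transitions share a nonzero noise value. In particular, they do not determine the capacity of binary sliding-window channels.

Several ingredients are classical. Weighted checksums go back to Varshamov and Tenengolts [10]. That the lexicographic rank of a constrained sequence is a sum of local terms is the basis of enumerative coding [11], [12] and of Dumont–Thomas numeration [13]. For a one-state machine, our construction rests on the lattice tiling by a semicross [14], and the efficiency of small random sets in the related covering problem is studied in [15]. The role of rational independence resembles that in interference alignment [16]. What is added here is the use of the rank of the *noise path* as a syndrome, the recovery of the hidden initial state at zero rate, and the resulting capacity theorem.

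### B. Paper organization

Section II recalls the estimation problem, and Section III defines the channels. Section IV treats generic noise values and Section V treats $\beta$-shift noise. Section VI concludes. The longer proofs are in the appendices.

### C. Notation

The channel alphabet is $\mathbb Z_q$. We write $\log$ for the logarithm in base $q$ and $\ln$ for the natural logarithm. An edge $e$ of a directed graph goes from $e^-$ to $e^+$. A *path* may repeat vertices and edges. The standard basis vector indexed by $a$ is $\mathbf 1_a$.

## II. State Estimation over Finite-state Channels

Consider the linear time-invariant (LTI) system

$$
X(t+1)=AX(t)+V(t),\qquad Y(t)=CX(t)+W(t). \tag{2}
$$

An encoder observes $Y$ causally and sends one channel symbol per time step. It receives no feedback. The estimator sees only the channel outputs. As in [1], we assume:

- **A1:** $(C,A)$ is observable.
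- **A2:** $X(0)$, $V$ and $W$ are uniformly bounded.
- **A3:** Every combination of admissible values of $X(0)$, $V$, $W$ and the channel noise can occur.
- **A4:** $(V,W)=(0,0)$ is admissible.
- **A5:** Some eigenvalue of $A$ lies outside the unit circle.

The estimation error is *uniformly bounded* if, for all initial states in some ball about the origin, it has a finite supremum over time and over all admissible disturbances and channel noises. Let $\Delta$ be the product of the moduli of the unstable eigenvalues of $A$, so that $h_{lin}=\log\Delta$.

A set $\mathcal F\subseteq\mathbb Z_q^n$ is a *zero-error code* if no two distinct words of $\mathcal F$ can produce the same output, even from different initial channel states. The zero-error capacity $C_0$ is the supremum of $n^{-1}\log|\mathcal F|$ over all $n$ and all such codes.

We use two results from [1].

**Fact 1** ([1, Thm. 2]). Under A1–A5, uniformly bounded estimation errors can be achieved over a finite-state channel if $C_0>h_{lin}$.

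**Fact 2** ([1, Thm. 6 and Prop. 3]). A finite-state additive noise channel satisfies $1-2h_{ch}\le C_0\le1-h_{ch}$. Under A1–A5, uniformly bounded errors cannot be achieved over it if $h_{lin}+h_{ch}>1$.

## III. Channel Models and Topological Entropy

Let $\mathscr G=(\mathcal S,\mathcal E)$ be a finite, strongly connected directed graph. Loops and parallel edges are allowed. Some edges are designated *quiet*, with at most one quiet edge leaving each state. The remaining edges are *error edges*, numbered $1,\dots,k$, where $k\ge1$.

**Definition 1 (Additive noise channel).** Each edge $e$ has an *offset* $g_e\in\mathbb Z_q$ and an integer *width* $1\le J_e\le q$. Quiet edges have offset zero and share a common width. The output is

$$
y(t)=x(t)+g_{e(t)}+j(t)\pmod q,
$$

where $e(0),e(1),\dots$ is an arbitrary path in $\mathscr G$ and $j(t)\in\{0,\dots,J_{e(t)}-1\}$ is arbitrary. Neither terminal knows the path or its initial state. The channel is *proper* if, at each state, the sets $g_e+\{0,\dots,J_e-1\}$ of the outgoing edges are pairwise disjoint.

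Proper channels with unit widths already include every finite-state additive noise channel of [1]. Conversely, a proper channel becomes a channel of that kind when each edge is replaced by $J_e$ parallel edges. Parallel edges can in turn be removed by taking the last edge as the state.

Let $\lambda_0$ be the Perron eigenvalue of the adjacency matrix of $\mathscr G$. Let $\lambda$ be that of the matrix in which each edge $e$ is counted $J_e$ times. The topological entropy of a proper channel is

$$
h_{ch}=\log\lambda .
$$

Put $J=\max_eJ_e$. If all widths are equal, then $\lambda=J\lambda_0$.

The next quantity measures how far the offsets are from being arithmetically dependent.

**Definition 2 (Relation length).** For $z=(z_0,\dots,z_k)\in\mathbb R^{k+1}$, let

$$
\|z\|=\big((z_0/J)^2+z_1^2+\dots+z_k^2\big)^{1/2}.
$$

Define $\pi:\mathbb Z^{k+1}\to\mathbb Z_q$ by $\pi(z)=z_0+z_1g_1+\dots+z_kg_k$. The *relation length* of the channel is

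$$
R=\min\{\|z\|:\ z\in\mathbb Z^{k+1}\setminus\{0\},\ \pi(z)=0\}.
$$

For example, let $J=1$, $q=b^{k+1}$ and $g_i=b^i$. The first nonzero coordinate of any relation is then divisible by $b$, so $R\ge b$.

Any of the sliding-window, burst, guard-space and Gilbert–Elliott-like state diagrams in [1] can serve as $\mathscr G$. The diagram says when errors may occur, and the offsets say which value an error takes on each transition.

## IV. State Estimation over Channels with Generic Offsets

We first state the estimation result.

**Proposition 1.** Fix the graph $\mathscr G$, its $k$ error edges, a common width $J$ and $\epsilon\in(0,1)$. Draw $g_1,\dots,g_k$ independently from distributions that give each element of $\mathbb Z_q$ probability at most $1/(MJ)$. With probability at least

$$
1-\frac1M\left(\frac{9(k+1)}{\epsilon}\right)^{k+1}, \tag{3}
$$

the channel is proper and the following holds for every system (2) satisfying A1–A5. Uniformly bounded estimation errors can be achieved if

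$$
h_{lin}+h_{ch}<1+\log(1-\epsilon),\quad\text{that is,}\quad \Delta<(1-\epsilon)\frac q\lambda .
$$

They cannot be achieved if

$$
h_{lin}+h_{ch}>1,\quad\text{that is,}\quad \Delta>\frac q\lambda .
$$

**Remark 1.** Probability serves only to count channels. Once the offsets are drawn they are known to the designer, and the guarantee holds for every noise sequence. For uniform offsets one may take $M=q/J$. With $J=1$, the exceptional fraction is $O(1/q)$ for fixed $k$ and $\epsilon$. For fixed $\epsilon$, it still tends to zero if $k\le c\ln q/\ln\ln q$ with a constant $c<1$.

To prove Proposition 1 we construct a checksum, use it to bound $C_0$ in terms of $R$, and show that $R$ is typically large.

### A. A linear checksum for the noise path

Put $b_e=\mathbf 1_e\in\mathbb Z^k$ for an error edge and $b_e=0$ for a quiet edge. The *error word* of a path $e(0),\dots,e(n-1)$ is $(b_{e(0)},\dots,b_{e(n-1)})$. Let $\mathcal B_n\subset(\mathbb Z^k)^n$ be the set of error words of all paths of length $n$, from all initial states.

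**Lemma 1.** Let $m=|\mathcal S|$. There is a constant $c$, depending only on $\mathscr G$, such that for every $n>m$ there are a finite abelian group $G_n$ with

$$
|G_n|\le c\,(2n+1)^{2m+2}\lambda_0^n
$$

and a homomorphism $\Phi:(\mathbb Z^k)^n\to G_n$ that is injective on $\mathcal B_n$.

*Proof.* See Appendix A. ∎

**Remark 2.** A union bound over pairs of paths would call for a group of size about $\lambda_0^{2n}$, which is the source of the factor of two in (1). The main component of $\Phi$ is instead the lexicographic rank of the path, whose weights grow like powers of $\lambda_0$. It thus resembles the state of a scalar system with pole $\lambda_0$ driven by the channel input. In this sense the machine costs as much as one more unstable mode of the plant.

The checksum is defined on $\mathbb Z^k$, whereas the channel acts on $\mathbb Z_q$. The next lemma connects the two. Let

$$
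\mathcal N=\{0,\dots,J-1\}\times\{0,\mathbf 1_1,\dots,\mathbf 1_k\}\subset\mathbb Z^{k+1},
\qquad
\theta=\left(1-\frac3R\right)^{k+1}.
$$

**Lemma 2.** If $R>3$, there is a finite set $\mathcal U\subset\mathbb Z^{k+1}$ with $|\mathcal U|\ge\theta q$ such that $\pi$ is injective on $\mathcal U+\mathcal N$.

*Proof.* See Appendix B. ∎

### B. Zero-error capacity bounds

**Theorem 1.** Suppose that a channel as in Definition 1 has relation length $R>3$. Then it is proper, and the following hold.

(a) If all widths are equal, then

$$
\left(1-\frac3R\right)^{k+1}\frac q\lambda\ \le\ q^{C_0}\ \le\ \frac q\lambda. \tag{4}
$$

(b) For general widths,

$$
1-h_{ch}-\log(2\lambda_0/\theta)\ \le\ C_0\ \le\ 1-h_{ch}. \tag{5}
$$

*Proof.* See Appendix C. ∎

**Remark 3.** Part (a) can be read as an inverse theorem. If a proper equal-width channel has $q^{C_0}<(1-\epsilon)q/\lambda$, then its offsets satisfy a relation of length less than $3(k+1)/\epsilon$. Part (b) is less precise, but for a fixed graph and $R\ge4$ it still gives $C_0=1-h_{ch}-O(1/\ln q)$. Neither part requires $h_{ch}<1/2$, without which the lower bound in Fact 2 is vacuous.

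**Theorem 2.**

(a) If $g_1,\dots,g_k$ are independent and each takes any given value with probability at most $1/(MJ)$, then

$$
\Pr(R\le r)\le(3r)^{k+1}/M\qquad\text{for all } r\ge1.
$$

(b) Fix $\mathscr G$ and real numbers $\gamma_1,\dots,\gamma_k$ such that $1,\gamma_1,\dots,\gamma_k$ are linearly independent over $\mathbb Q$. Let $g_i=\lfloor q\gamma_i\rfloor\bmod q$, and let all widths equal $J=J(q)=o(q)$. Then the channel is proper for large $q$, and

$$
\lim_{q\to\infty}\ (1-h_{ch}-C_0)\ln q=0.
$$

*Proof.* See Appendix D. ∎

*Proof of Proposition 1.* Apply Theorem 2(a) with $r=3(k+1)/\epsilon$. With probability at least (3) we have $R>r>3$, and then $\theta\ge1-\epsilon$ by Bernoulli's inequality. Theorem 1(a) gives $q^{C_0}\ge(1-\epsilon)q/\lambda$. Facts 1 and 2 complete the proof. ∎

**Remark 4.** The zero-error feedback capacity is at most $1-h_{ch}$ [2, Thm. 2]. For the channels of Proposition 1, feedback is therefore worth at most $-\log_2(1-\epsilon)$ bits per use.

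### C. Examples: the restrictions cannot simply be dropped

Short relations can cost almost the whole factor of two. Take an integer $L\geq2$, an alphabet size $q>L^2$, unit widths, and one state with loops of offsets

$$
0,1,\dots,L-1\quad\text{and}\quad L,2L,\dots,L^2 .
$$

Then $\lambda=2L$, and every integer in $[-L^2,L^2]$ is a difference of two offsets. The translates of $\{0,\dots,L^2\}^n$ by the words of a zero-error code must therefore be disjoint. Hence

$$
q^{C_0}\le\frac q{L^2+1}<\frac{4q}{\lambda^2}.
$$

So no constant smaller than two can replace the coefficient in the first condition of (1) for all channels.

This loss is fragile. Add to each nonzero offset an independent uniform element of $\{0,\dots,M-1\}$, where $M\le q$ is large in terms of $L$ and $\epsilon$ only. By Proposition 1, the critical growth factor is then at least $(1-\epsilon)q/\lambda$ with high probability.

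Finally, $\epsilon$ cannot be taken to be zero. For an odd prime $q$, unit widths and one state with offsets $0$ and $g\ne0$, the confusability graph is the $q$-cycle. Lovász's bound [17] then gives

$$
q^{C_0}\le\frac{q\cos(\pi/q)}{1+\cos(\pi/q)}<\frac q2
$$

for every such $g$.

## V. State Estimation over $\beta$-shift Noise Channels

Genericity was used to give each error edge its own checksum weight. For one family of machines, the required weights are already proportional to the noise values.

**Definition 3 ($\beta$-shift noise channel).** The states are $0,\dots,m-1$, and state $i$ carries an integer $a_i\ge0$, with $B=\max_ia_i<q$. The edges leaving state $i$ have unit width and offsets $0,1,\dots,a_i$. Those with offset less than $a_i$ lead to state $0$, and the remaining one leads to any prescribed state. We require that the graph be strongly connected and that every possible noise word can be generated from state $0$.

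The standard presentations of the sofic $\beta$-shifts have this form [18]. Two examples, in which the edge of offset $a_i$ leads to state $i+1\bmod m$, are:

- unit errors at least $w$ steps apart, with $(a_i)=(1,0,\dots,0)$ of length $w$;
- at most $r$ consecutive unit errors, with $(a_i)=(1,\dots,1,0)$ of length $r+1$.

**Proposition 2.** Consider a system (2) satisfying A1–A5 and a $\beta$-shift noise channel. Uniformly bounded estimation errors can be achieved if $\Delta\lambda<q-B$. They cannot be achieved if $\Delta\lambda>q$.

This follows from Facts 1 and 2 and the next theorem.

**Theorem 3.** Every $\beta$-shift noise channel satisfies

$$
\frac{q-B}{\lambda}\le q^{C_0}\le\frac q\lambda .
$$

*Proof.* See Appendix E. ∎

### A. Numerical example

Let the noise take values in $\{0,1\}$ with no two consecutive ones, so that $\lambda=(1+\sqrt5)/2$. For $q=5$ this is the Gilbert–Elliott pentagon channel of [2, Example 3]. The table lists bounds on the critical growth factor $q^{C_0}$.

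| $q$ | Lower bound of [1] | Best value if the memory is ignored | Theorem 3 | Upper bound |
|---|---|---|---|---|
| 5 | 1.910 | $\sqrt5\approx2.236$ [17] | 2.472 | 3.090 |
| 256 | 97.8 | 128 | 157.6 | 158.2 |

## VI. Conclusion

For every fixed strongly connected noise machine, and almost all noise values on its error transitions, the threshold for bounded estimation without feedback approaches $h_{lin}+h_{ch}=1$ as the alphabet grows. The gap vanishes even when measured in bits. The same holds for every fixed $\beta$-shift machine. With equal widths and a bounded number of error edges, a nonvanishing gap requires a short integer relation in the sense of Definition 2.

It remains open to determine that gap when such relations are present, as they are in sliding-window channels with several errors per window. It is also open whether the factor $2\lambda_0$ in (5) can be removed.

## Appendix A: Proof of Lemma 1 (linear checksum)

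Call a function of the path *linear* if it has the form $\sum_{t=0}^{n-1}F_t(e(t))$, where each $F_t$ maps $\mathcal E$ to a common abelian group and vanishes on quiet edges. Such a function is the restriction to $\mathcal B_n$ of a homomorphism on $(\mathbb Z^k)^n$, namely the one that sends the basis vector $\mathbf 1_e$ at time $t$ to $F_t(e)$. It therefore suffices to give linear functions that together determine the error word. Write $s(0),\dots,s(n)$ for the states along the path.

*1) The initial segment.* Let

$$
P=\big(b_{e(0)},\dots,b_{e(m-1)}\big)\bmod2 .
$$

This is a linear function with values in $\mathbb Z_2^{km}$. It determines the first $m$ letters of the error word.

*2) Two statistics for the hidden state.* Add a symbol $\bot$ to $\mathcal S$. Let $\sigma(s)$ be the head of the quiet edge leaving $s$, or $\bot$ if there is none, and let $\sigma(\bot)=\bot$. Define

$$
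\omega(t)=\sigma^{\,n-t}(s(t)),\qquad 0\le t\le n .
$$

This is the state in which the machine would finish if no further error occurred. Both $\omega(t)$ and $\omega(t+1)$ are functions of $t$ and $e(t)$, and they are equal when $e(t)$ is quiet. Hence the following functions, with values in $\mathbb Z^{\mathcal S\cup\{\bot\}}$, are linear:

$$
T=\sum_{t=0}^{n-1}(n-t)\big(\mathbf 1_{\omega(t+1)}-\mathbf 1_{\omega(t)}\big)
=\sum_{t=1}^{n}\big(\mathbf 1_{\omega(t)}-\mathbf 1_{\omega(0)}\big),
$$

$$
T'=\sum_{t:\ e(t)\text{ is an error edge}}\mathbf 1_{\omega(t)} .
$$

All their entries lie in $[-n,n]$, so they are determined by their residues modulo $2n+1$.

If $T'=0$, the error word is zero and nothing remains to be shown. Assume from now on that $T'\ne0$. We claim that $T$ and $T'$ determine $\omega(0)$. If $\omega$ is not constant, then $T$ has exactly one negative entry, the one indexed by $\omega(0)$. If $\omega$ is constant, then $T=0$ and $T'$ is a positive multiple of $\mathbf 1_{\omega(0)}$. This proves the claim.

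*3) Recovering $s(m)$.* Suppose that $P\ne0$. The last error edge before time $m$ is known from $P$. It is followed only by quiet edges until time $m$, so $s(m)$ is known.

Suppose instead that $P=0$. Then $s(t)=\sigma^t(s(0))$ for $t\le m$. Two of the $m+1$ states $s(0),\dots,s(m)$ coincide, so $s(m)$ is a periodic point of $\sigma$. The map $\sigma$ permutes its periodic points, and $\omega(0)=\sigma^{n-m}(s(m))$. Hence $\omega(0)$ determines $s(m)$.

*4) The rank.* Order the edges leaving each state, putting the quiet edge first when there is one. Let $N_\ell(s)$ be the number of paths of length $\ell$ starting at $s$. For $m\le t<n$, put

$$
c_t(e)=\sum_{f:\ f^-=e^-,\ f<e}N_{n-t-1}(f^+).
$$

The sum is empty when $e$ is quiet. Therefore

$$
K=\sum_{t=m}^{n-1}c_t(e(t))
$$

is linear.

Consider the paths of length $n-m$ from $s(m)$. The term $c_t(e(t))$ counts those that first deviate from $e(m),\dots,e(n-1)$ at time $t$, and do so by a smaller edge. Thus $K$ is the lexicographic rank of $e(m),\dots,e(n-1)$ among these paths. In particular $0\le K<N$, where $N=\max_sN_{n-m}(s)$. So $s(m)$ and $K\bmod N$ determine the rest of the path.

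*5) The size of the group.* We have shown that $\Phi=(P,T,T',K)$, with values in

$$
G_n=\mathbb Z_2^{km}\times\mathbb Z_{2n+1}^{2m+2}\times\mathbb Z_N,
$$

is injective on $\mathcal B_n$. Let $u$ be a positive right Perron eigenvector of the adjacency matrix. Then $N_\ell(s)\le(u_{\max}/u_{\min})\lambda_0^\ell$. Since $\lambda_0\ge1$, the lemma holds with $c=2^{km}u_{\max}/u_{\min}$. ∎

## Appendix B: Proof of Lemma 2

The map $\pi$ is onto, so its kernel $\Lambda$ is a lattice of covolume $q$ in $\mathbb R^{k+1}$. Let $\Omega$ be the Voronoi cell of $\Lambda$ at the origin for the norm $\|\cdot\|$, which comes from an inner product. Then $\Omega$ is a convex body of volume $q$, and it contains the ball of radius $R/2$ about the origin. No two of its interior points differ by a nonzero element of $\Lambda$.

Put $\vartheta=1-3/R$. If $\xi$ is uniform on $[0,1)^{k+1}$, the expected number of integer points in $\xi+\vartheta\Omega$ is $\vartheta^{k+1}q=\theta q$. Fix $\xi$ so that

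$$
\mathcal U=\mathbb Z^{k+1}\cap(\xi+\vartheta\Omega)
$$

has at least $\theta q$ points.

Every element of $\mathcal N$ has norm at most $\sqrt2$, so $\mathcal N\subseteq(2\sqrt2/R)\Omega$. By convexity, and because $2\sqrt2<3$,

$$
\mathcal U+\mathcal N\subseteq\xi+\big(\vartheta+2\sqrt2/R\big)\Omega\subseteq\xi+\operatorname{int}\Omega .
$$

Thus no two points of $\mathcal U+\mathcal N$ differ by a nonzero element of $\Lambda$. ∎

## Appendix C: Proof of Theorem 1 (zero-error capacity bounds)

The noise value $g_e+j$ equals $\pi(j,b_e)$, and $(j,b_e)\in\mathcal N$. Distinct edges leaving one state have distinct vectors $b_e$. Two elements of $\mathcal N$ are at distance at most $2\sqrt2<R$, so $\pi$ is injective on $\mathcal N$. Hence the channel is proper, and the upper bounds follow from Fact 2.

For the lower bounds, take $\mathcal U$ from Lemma 2 and $\Phi$ from Lemma 1, with $n>|\mathcal S|$. Write $z\in\mathbb Z^{k+1}$ as $(z_0,\bar z)$ with $\bar z\in\mathbb Z^k$. A word $\mathbf z=(z(0),\dots,z(n-1))\in\mathcal U^n$ is transmitted as $x(t)=\pi(z(t))$. Since $0\in\mathcal N$, distinct words give distinct inputs.

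Suppose that $\mathbf z,\mathbf z'\in\mathcal U^n$ satisfy $\Phi(\bar{\mathbf z})=\Phi(\bar{\mathbf z}')$ and produce the same output, under paths $e,e'$ and disturbances $j,j'$. By Lemma 2,

$$
z(t)+\big(j(t),b_{e(t)}\big)=z'(t)+\big(j'(t),b_{e'(t)}\big)\quad\text{in }\mathbb Z^{k+1}
$$

for every $t$. Applying $\Phi$ to the last $k$ coordinates shows that the two error words have the same image. By Lemma 1 they are equal. So at each time, $e(t)$ and $e'(t)$ are either the same error edge or both quiet, and in both cases $J_{e(t)}=J_{e'(t)}$. Consequently,

$$
\bar z(t)=\bar z'(t)\quad\text{and}\quad|z_0(t)-z_0'(t)|<J_{e(t)}\qquad\text{for all }t. \tag{6}
$$

*1) Equal widths.* Choose $\mathcal U'\subseteq\mathcal U$ with $|\mathcal U'|\ge\theta q/J$ on which $z_0$ is constant modulo $J$. Let $\mathcal F$ be a largest subset of $(\mathcal U')^n$ on which $\Phi(\bar{\mathbf z})$ is constant. By (6), two words of $\mathcal F$ that can produce the same output are equal. Thus $\mathcal F$ defines a zero-error code, and

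$$
|\mathcal F|\ge\frac{(\theta q/J)^n}{c\,(2n+1)^{2m+2}\lambda_0^n}.
$$

Taking $n$th roots and letting $n\to\infty$ gives $q^{C_0}\ge\theta q/(J\lambda_0)=\theta q/\lambda$. This proves (4).

*2) General widths.* Let $\mathcal F_0$ be a largest subset of $\mathcal U^n$ on which $\Phi(\bar{\mathbf z})$ is constant. By (6), the number of words of $\mathcal F_0$ that are confusable with a given one, counting that word itself, is at most

$$
\sum_{\text{paths}}\ \prod_{t=0}^{n-1}\big(2J_{e(t)}-1\big)
\le2^n\sum_{\text{paths}}\ \prod_{t=0}^{n-1}J_{e(t)}
\le c'(2\lambda)^n .
$$

Here $c'$ is independent of $n$ by the Perron–Frobenius theorem. Repeatedly selecting a word of $\mathcal F_0$ and deleting those confusable with it gives a zero-error code of size at least

$$
\frac{(\theta q)^n}{|G_n|\,c'(2\lambda)^n}.
$$

Letting $n\to\infty$ gives $q^{C_0}\ge\theta q/(2\lambda_0\lambda)$, which proves (5). ∎

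## Appendix D: Proof of Theorem 2 (relation length of generic offsets)

*1) Random offsets.* The bound is trivial for $r\ge M$, so let $1\le r<M$. The hypothesis forces $MJ\le q$. A nonzero relation with $\bar z=0$ has $|z_0|\ge q$, and so has length at least $q/J\ge M>r$.

Now fix a nonzero $\bar z\in\mathbb Z^k\cap[-r,r]^k$. Choose $i$ with $z_i\ne0$ and condition on all offsets other than $g_i$. If $\bar z$ extends to a relation of length at most $r$, then $|z_0|\le rJ$. Therefore $z_ig_i$ must lie in a prescribed set of at most $2rJ+1$ consecutive residues.

Let $\kappa=\gcd(z_i,q)\le r$. Multiplication by $z_i$ maps $\mathbb Z_q$ onto the multiples of $\kappa$ and is $\kappa$-to-one. The prescribed set contains at most $(2rJ+1)/\kappa+1$ such multiples. So at most $2rJ+1+\kappa\le4rJ$ values of $g_i$ qualify, and their total probability is at most $4r/M$.

The vectors $\bar z$ and $-\bar z$ define the same event, and there are at most $(3r)^k/2$ such pairs. The union bound gives

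$$
\Pr(R\le r)\le\frac{2r(3r)^k}{M}\le\frac{(3r)^{k+1}}M .
$$

*2) Rationally independent offsets.* Fix $r\ge1$. Since $q/J\to\infty$, for large $q$ every nonzero relation of length at most $r$ has $\bar z\ne0$. Dividing such a relation by $q$ gives

$$
\operatorname{dist}\Big(\sum_{i=1}^kz_i\gamma_i,\ \mathbb Z\Big)\le\frac{rJ+kr}{q}.
$$

The right side tends to zero. By rational independence, the left side has a positive minimum over the finitely many nonzero $\bar z\in\mathbb Z^k\cap[-r,r]^k$. Hence $R>r$ for all large $q$.

Thus $R\to\infty$, and Theorem 1(a) gives

$$
0\le(1-h_{ch}-C_0)\ln q\le-(k+1)\ln(1-3/R)\to0 .
$$

This completes the proof. ∎

## Appendix E: Proof of Theorem 3 ($\beta$-shift noise)

The upper bound is Fact 2. For the lower bound, let $N_\ell$ be the number of paths of length $\ell$ from state $0$, and order the edges leaving each state by offset.

Every noise word $\mathbf v\in\{0,\dots,B\}^n$ is generated by a unique path from state $0$. At time $t$, exactly $v(t)$ outgoing edges are smaller than the one taken, and all of them lead to state $0$. The lexicographic rank of the path is therefore

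$$
K(\mathbf v)=\sum_{t=0}^{n-1}N_{n-t-1}\,v(t)\in\{0,\dots,N_n-1\}.
$$

Extend $K$ linearly to $\mathbb Z^n$. Let $\mathcal F$ be a largest subset of $\{0,\dots,q-B-1\}^n$ on which $K$ is constant modulo $N_n$. For inputs in this range, $\mathbf y=\mathbf x+\mathbf v$ holds over the integers. Hence $K(\mathbf y)\bmod N_n$ determines $K(\mathbf v)$, then $\mathbf v$, and then $\mathbf x$.

So $\mathcal F$ is a zero-error code of size at least $(q-B)^n/N_n$. Since $N_n=O(\lambda^n)$, letting $n\to\infty$ completes the proof. ∎
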